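# Finite-sample empirical likelihood confidence intervals for quantiles under arbitrary double censoring

Claude

*Autonomous unpublished manuscript*

Likelihood-based confidence intervals for quantiles with censored data rest on limit theorems that change with the type of censoring. This article gives a finite-sample theory for all samples in which each lifetime is observed exactly, left censored or right censored. This class contains right censored, doubly censored, interval censored Case 1 and Case 1 partly interval censored data. We assume that the lifetime distribution is continuous and that censoring is independent of the lifetimes. The main result is an exponential inequality, with absolute constants, for the slope of the profile empirical log-likelihood. It yields a confidence interval for a quantile whose coverage is at least nominal for every sample size and every censoring scheme in the class.

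When the censoring variables are i.i.d., with an arbitrary law that may depend on the sample size, we also prove optimality at each individual pair of lifetime and censoring distributions. The nonparametric maximum likelihood estimator of a survival probability, and a stretched version of the usual likelihood ratio interval for it, are within constant factors of lower bounds that hold even if the censoring law is known. The quantile interval meets a corresponding bound up to an iterated logarithm, which cannot be removed. Data with several recorded examinations per subject are handled by retaining one examination; this costs only a constant factor if the examinations are separated. The intervals are conservative, and asymptotic efficiency is not claimed.

## 1. Introduction

Nonparametric likelihood ratio intervals go back to Thomas and Grunkemeier (1975) and Owen (1988). For censored data, their theory has been built one model at a time. The limit is chi-squared under right censoring (Li, Hollander, McKeague and Yang (1996)) and under regular double censoring (Murphy and van der Vaart (1997)). It is a different law for interval censored Case 1 data (Banerjee and Wellner (2001, 2005)). The limit theory changes again when examinations are confined to a grid (Tang, Banerjee and Kosorok (2012)).

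Let $X_1,\ldots,X_n$ be an i.i.d. sample from a continuous distribution function (d.f.) $F_0$ on $(0,\infty)$. Our aim is an interval estimate of

$$\theta_0=F_0^{-1}(q),\qquad 0<q<1. \tag{1.1}$$

Subject $i$ is under observation during a *window* $(Z_i,Y_i]$, where $0\le Z_i\le Y_i\le\infty$, $Z_i<\infty$ and $Y_i>0$. The collection of windows is independent of the lifetimes. We observe only

$$(V_i,\delta_i)=\begin{cases}(X_i,\mathrm E),& Z_i<X_i\le Y_i,\\ (Y_i,\mathrm R),& X_i>Y_i,\\ (Z_i,\mathrm L),& X_i\le Z_i.\end{cases}\tag{1.2}$$

Because windows may be empty or unbounded, (1.2) contains the following types of data.

***Right censored sample.*** All $Z_i$ equal $0$.

***Doubly censored sample.*** We have $Z_i<Y_i$; see Turnbull (1974) and Gu and Zhang (1993).

***Interval censored Case 1 sample.*** We have $Z_i=Y_i$; see Groeneboom and Wellner (1992).

***Case 1 partly interval censored sample.*** Some windows equal $(0,\infty]$ and the others have $Z_i=Y_i$; see Huang (1999).

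Ren (2008) sought a single likelihood-based interval for these types of data, and for data with several examinations, together with a guarantee on its coverage. The weighted empirical likelihood of that paper unifies the computation. Its calibration still requires the rate of convergence of the nonparametric maximum likelihood estimator (NPMLE) and a resampling scheme suited to that rate. An actual rate for the coverage error was obtained there only under right censoring.

Finite-sample results are known for two special cases of (1.2). For right censoring, see Bitouzé, Laurent and Massart (1999) and Fay, Brittain and Proschan (2013). For Case 1 data, Kim, Fay and Proschan (2021) construct valid intervals from binomial counts; related results in isotonic regression are those of Dümbgen and Lüthi (2022) and Han and Kato (2022). These arguments use the product-limit formula or the regression structure, neither of which is available for (1.2) in general. Our results are as follows.

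(a) The slope of the profile log-likelihood satisfies an exponential inequality that involves neither a rate of convergence nor a condition on the windows (Theorem 1). It gives an interval for $\theta_0$ with coverage at least $1-\alpha$ for every $n$, every continuous $F_0$ and all windows (Theorem 3).

(b) Let the windows be i.i.d. from any law $G$. At every $(F_0,G,n)$ and every $\theta$ with $0<F_0(\theta)<1$, the NPMLE of $F_0(\theta)$ attains the two-point lower bound up to an absolute constant. The usual likelihood ratio interval, stretched by a factor depending only on the level and the cutoff, has guaranteed coverage and expected length of the smallest possible order (Theorem 2).

(c) For i.i.d. windows, the quantile interval has a similar optimality property, up to an unavoidable iterated logarithm. Under local conditions its length is of order $n^{-1/2}$ for right or double censoring and $n^{-1/3}$ for Case 1 data, without the type of data being specified (Corollary 1).

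Two further points should be made.

(i) The benchmark in (b) and (c) is the modulus of continuity of Donoho and Liu (1991), taken at an individual distribution. Cai, Low and Xia (2013) used this standard for shape-constrained Gaussian regression. Here the procedure must also adapt to censoring that is unknown and only partly observed.

(ii) The proof runs the likelihood equations outward from $\theta$, as a Kaplan–Meier recursion with an imputed risk set. The discrepancy between the imputed and the unobserved true risk sets generates a supermartingale. To obtain optimality, we apply the same argument to a second, artificial model that produces the same data. That step uses the saturation of coarsening at random models, an idea of Gill, van der Laan and Robins (1997).

Section 2 introduces the profile likelihood. Section 3 states the results, and Section 4 treats computation and data with several examinations. Section 5 contains concluding remarks. Proofs are in Section 6 and the Appendix.

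## 2. Profile empirical likelihood

The empirical log-likelihood of (1.2) is

$$\ell(F)=\sum_{\delta_i=\mathrm E}\log[F(V_i)-F(V_i-)]+\sum_{\delta_i=\mathrm R}\log[1-F(V_i)]+\sum_{\delta_i=\mathrm L}\log F(V_i).$$

An NPMLE $\hat F_n$ is any d.f. that maximizes it. For $\theta>0$, let

$$\ell_\theta(p)=\sup\{\ell(F):F(\theta)=p\},\qquad \hat S_\theta(p)=\ell_\theta'(p).\tag{2.1}$$

The function $\ell_\theta$ is concave. Its slope $\hat S_\theta(p)$ is the Lagrange multiplier of the constraint, which Groeneboom and Jongbloed (2015) studied for Case 1 data.

To compute the slope, arrange the letters $\delta_i$ by increasing $V_i$, with L before R in a tie. Ties involving E have probability zero. The *right word* $w^+$ consists of the letters with $V_i>\theta$, preceded by any R's at $\theta$. The *left word* $w^-$ consists of the other letters, read from right to left, with L and R interchanged. A word moves a pair $(u,\rho)$, one letter at a time, by

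$$\mathrm E:\ \Big(u+\frac{1-u}{\rho},\,\rho-1\Big),\qquad \mathrm R:\ (u,\,\rho-1),\qquad \mathrm L:\ \Big(u,\,\rho+\frac{1-u}{u}\Big).\tag{2.2}$$

One may read $\rho$ as a number at risk, with each left censored subject standing for $(1-u)/u$ unseen entrants. We say that the recursion *survives* if $\rho>0$ at the start and after every letter.

**Lemma 1.** *For each word $w$ and $0<p<1$, there is a number $\rho_w(p)\ge0$ such that the recursion started at $(p,\rho)$ survives if and only if $\rho>\rho_w(p)$. The function $\ell_\theta$ is differentiable on $(0,1)$, and*

$$\hat S_\theta(p)=\frac{\rho_{w^-}(1-p)}{p}-\frac{\rho_{w^+}(p)}{1-p}.\tag{2.3}$$

*This slope is non-increasing in $p$ and non-decreasing in $\theta$.*

Write $p_0=F_0(\theta)$, and assume throughout that $0<p_0<1$. Suppose now that the windows are i.i.d. from $G$. Let $P_F$ be the law of one observation when the lifetime d.f. is $F$, and let KL denote Kullback–Leibler divergence. Define

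$$D_\theta(p)=n\inf\{\mathrm{KL}(P_{F_0}\|P_F):F\text{ continuous},\ F(\theta)=p\},\qquad 0<p<1.\tag{2.4}$$

The divergence would be the same if the windows were observed, because the likelihood ratio depends only on (1.2).

Since $P_F$ is linear in $F$, the function $D_\theta$ is convex, with $D_\theta(p_0)=0$. Rescaling $F_0$ on each side of $\theta$ gives a d.f. $F_0^p$ with value $p$ at $\theta$. Comparison with uncensored data from $F_0^p$ shows that

$$D_\theta(p)\le n(p-p_0)^2/[p(1-p)].\tag{2.5}$$

Let $S_\theta(p)$ denote any supergradient of $-D_\theta$ at $p$. The one-sided moduli and the two-sided modulus are

$$\omega^\pm(x)=\sup\{\pm(p-p_0):D_\theta(p)\le x\},\qquad \omega=\max\{\omega^+(1),\omega^-(1)\}.\tag{2.6}$$

They are positive for $x>0$, and $\omega^\pm(x)/x$ is non-increasing by convexity.

***Remark 1.*** *Reflection.* Reversing time interchanges L and R and replaces $p$ by $1-p$ and each slope by its negative. Every one-sided statement below therefore has a mirror image, which we use without further proof.

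## 3. Empirical likelihood confidence intervals

**Theorem 1.** *Let $p,p'\in(0,1)$, and assume one of the following:*

(AS1) *the windows are arbitrary, $p'=p_0$, and $S_\theta(p')$ is defined to be $0$;*

(AS2) *the windows are i.i.d.*

*If $p>p'$ and $\beta=(1-p)\log[(1-p')/(1-p)]$, then for all $x>0$,*

$$P\Big\{\hat S_\theta(p)>S_\theta(p')+\frac1p+\frac x\beta\Big\}\le(1+x)e^{-x}.\tag{3.1}$$

*For either order of $p$ and $p'$, and all $x>0$,*

$$P\{(p-p')[\hat S_\theta(p)-S_\theta(p')]\ge x\}\le3e^{-x/4}.\tag{3.2}$$

If $\hat S_\theta$ were replaced by $S_\theta$, the product in (3.2) would be non-positive. Thus the two decreasing curves are unlikely to be separated by a rectangle of large area. The shape of the rectangle is unrestricted, and this is why no rate of convergence is needed.

The usual likelihood ratio interval for $p_0$, with cutoff $x>0$, is

$$J_x=\{p\in[0,1]:\ell_\theta(p)\ge\ell(\hat F_n)-x\}.$$

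Let $|J_x|$ be its length, and let $J_{x,t}$ be obtained by extending $J_x$ by $t|J_x|$ at each end.

**Theorem 2.** *Let the windows be i.i.d. from any law $G$. Then:*

(i) *every NPMLE satisfies, for all $x>0$,*

$$P\{\pm[\hat F_n(\theta)-p_0]>2\omega^\pm(x)\}\le3e^{-x/4},\qquad E|\hat F_n(\theta)-p_0|\le23\,\omega;$$

(ii) *for all $x>0$ and $t\ge1$,*

$$P\{p_0\notin J_{x,t}\}\le36e^{-tx/8},\qquad E|J_{x,t}|\le6(1+2t)(x+12)\,\omega;$$

(iii) *even if $G$ is known and the windows are observed, every estimator $T$ satisfies*

$$\sup_{F\text{ continuous}}\max\{E_{F_0}|T-p_0|,\ E_F|T-F(\theta)|\}\ge\omega/8,$$

*and every interval that covers $F(\theta)$ with probability at least $7/8$ for all continuous $F$ has expected length at least $\omega/8$ under $F_0$.*

We turn to the quantile. For $k\ge1$, put

$$q_k^+=q+(1-q)2^{-k},\qquad q_k^-=q-q2^{-k},\qquad b_k=-(1-2^{-k})\log(1-2^{-k}).$$

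With $k_j=\lfloor j^{-1}\log_2n\rfloor$, define

$$\pi_k=\tfrac15\big[(1+|k-k_2|)^{-2}+(1+|k-k_3|)^{-2}\big],\tag{3.3}$$

so that $\sum_k\pi_k\le1$. For $0<\alpha<1$, let $x_k>0$ solve $(1+x_k)e^{-x_k}=\alpha\pi_k/2$. Let $\Theta_n$ be the set of $\theta>0$ such that, for every $k\ge1$,

$$\hat S_\theta(q_k^+)\le\frac1{q_k^+}+\frac{x_k}{(1-q)b_k}\qquad\text{and}\qquad\hat S_\theta(q_k^-)\ge-\frac1{1-q_k^-}-\frac{x_k}{qb_k}.\tag{3.4}$$

By Lemma 1, $\Theta_n$ is an interval.

Call a confidence set *honest* if, under every continuous $F$, it contains each given solution of $F(\theta)=q$ with probability at least $1-\alpha$. Write $D_\theta^*=D_\theta((p_0+q)/2)$.

**Theorem 3.** (i) *The interval $\Theta_n$ is honest for every $n$ and arbitrary windows.*

(ii) *Let the windows be i.i.d. and let $\Delta=F_0(\theta)-q>0$. Choose $k$ with $\Delta/8<q_k^+-q\le\Delta/4$. Then*

$$P\{\Theta_n\cap[\theta,\infty)\ne\varnothing\}\le3\exp\{-(D_\theta^*-4-6x_k)/8\}.\tag{3.5}$$

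*If $D^*_\theta\ge4$ and $n\ge16$, then $x_k\le C\log\log n$, where $C$ depends only on $q$ and $\alpha$. The mirror statement holds when $F_0(\theta)<q$.*

(iii) *For i.i.d. windows, any set that is honest for the given $G$ contains $\theta$ with probability at least $1-\alpha-[D_\theta(q)/2]^{1/2}$.*

(iv) *For any sequence of sets that are honest for all $G$, there are $(F_0,G,\theta)$, depending on $n$, with $D^*_\theta\ge\frac18q(1-q)\log\log n$, for which the set contains $\theta$ with probability at least $1-\alpha-o(1)$.*

By (iii), no honest method can reliably exclude $\theta$ if a small divergence suffices to move $F_0(\theta)$ to $q$. By (ii), $\Theta_n$ excludes $\theta$ once moving $F_0(\theta)$ half that distance costs a sufficiently large multiple of $\log\log n$. By (iv), this order is necessary.

The following examples show what these bounds give in particular models. Put $K(t)=P\{Z<t\le Y\}$ and $\mu(B)=P\{Z\in B\text{ or }Y\in B\}$.

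**Corollary 1.** *Let $F_0$ be fixed, with a density bounded away from $0$ and $\infty$ on a neighborhood $U$ of $\theta_0$. Let the windows be i.i.d. from a law that may depend on $n$, and let $c>0$ be fixed. In cases* (b)–(d), *assume that $\mu(B)\ge c|B|$ for all intervals $B\subset U$.*

| Case | Further condition on $U$ | $r_n$ |
|---|---|---|
| (a) | $K\ge c$ | $n^{-1/2}$ |
| (b) | none | $n^{-1/3}$ |
| (c) | $K\ge\varepsilon_n\ge n^{-2/3}$ | $n^{-1/2}\varepsilon_n^{-1/4}$ |
| (d) | $K(t)\ge c\lvert t-\theta_0\rvert^\gamma$, $0<\gamma<2$ | $n^{-1/2}$ if $\gamma<1$; $(n/\log n)^{-1/2}$ if $\gamma=1$; $n^{-1/(1+\gamma)}$ if $\gamma>1$ |

*Then $\hat F_n^{-1}(q)-\theta_0=O_p(r_n)$. The length of $\Theta_n$ is $O_p(r_n)$ in cases* (a) *and* (b), *and $O_p(r_n\sqrt{\log\log n})$ in cases* (c) *and* (d).

***Remark 2.*** *A Hoeffding inequality for the NPMLE.* A subject with $Z\le\theta\le Y$ reveals whether $X\le\theta$. With $K_\theta=P\{Z\le\theta\le Y\}$, Pinsker's inequality therefore gives

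$$D_\theta(p)\ge2nK_\theta(p-p_0)^2.\tag{3.6}$$

For i.i.d. windows, Theorem 2(i) now yields

$$P\{|\hat F_n(\theta)-F_0(\theta)|>\epsilon\}\le6\exp(-nK_\theta\epsilon^2/8).$$

Nothing is required of the censoring away from $\theta$, where $F_0$ need not even be identifiable.

***Remark 3.*** *Stretching is necessary.* Take Case 1 data with continuously distributed examination times in $(a,\theta)$, and let $F_0=p_0$ on $[a,\theta]$. Let $\bar\delta_j$ be the proportion of L's among the last $j$ examinations. Lemma 1 gives

$$\hat S_\theta(p)=\max_{j\le n}\,j(\bar\delta_j-p)^+/[p(1-p)].$$

Integrating over $(p_0,1)$ shows that $\ell(\hat F_n)-\ell_\theta(p_0)\ge2\max_{j\le n}j[(\bar\delta_j-p_0)^+]^2$. This diverges in probability by the law of the iterated logarithm. Hence the coverage of $J_x$ itself tends to zero for every fixed $x$.

## 4. Implementation

### Computation

Since $0\le\rho_w(p)\le n$, the slope (2.3) can be found by bisection, each step being one pass of (2.2). Only $k\le\log_2[n/\min(q,1-q)]$ need be checked in (3.4), because $x_k\ge1$ and $b_k\le2^{-k}$. The endpoints of $\Theta_n$ are then found by bisection over the ordered observations. No resampling is involved.

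### Selection of the weights

Honesty and (3.5) hold for any positive non-random weights with $\sum_k\pi_k\le1$. The choice (3.3) favors the scales $n^{-1/2}$ and $n^{-1/3}$, which removes the iterated logarithm in the two classical cases.

### Several examinations

For Case 2 and general partly interval censored data, each subject is either observed exactly or examined at no more than $N$ recorded times, independently of the lifetimes. Keep the exact observations. For every other subject, keep one examination chosen uniformly at random. The reduced data have the form (1.2).

**Corollary 2.** *The interval $\Theta_n$ computed from the reduced data is honest. Suppose also that the subjects are i.i.d. and that $F_0$ gives probability at least $\kappa\in(0,1]$ to each interval between consecutive examinations. Then the moduli $\omega^\pm$ of the reduced data and $\tilde\omega^\pm$ of the full data satisfy*

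$$\omega^\pm(x)\le(5N/\kappa)\,\tilde\omega^\pm(x).$$

The proofs of the two-point lower bounds apply unchanged to the full data. Under separation, the reduction thus loses at most a constant factor.

## 5. Concluding remarks

For data of the form (1.2), one inequality gives guaranteed coverage and, for i.i.d. windows, the accuracy of the NPMLE in every censoring regime. Three limitations remain.

First, the constants are conservative, and we have made no simulation comparison with asymptotic intervals. Second, Theorem 2 and the length bounds require i.i.d. windows. They apply to partly interval censored data when subjects are selected for exact observation independently at random, whereas the honesty of $\Theta_n$ also holds when their number is fixed. Third, we do not claim Theorem 1 for the full Case 2 likelihood, nor optimality for examinations that are not separated.

## 6. Proofs

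We begin with one side of $\theta$.

**Lemma 2.** *Let $F$ be a continuous d.f. with $F(\theta)=p'\in(0,1)$. Consider finitely many independent subjects with fixed windows $\theta\le z_i\le y_i\le\infty$. The lifetime has law $F$ if $z_i>\theta$, and law $F$ conditioned on $(\theta,\infty)$ if $z_i=\theta$. Let $r$ be the number of subjects with $z_i=\theta$, and let $w$ be the observed word. Fix $p\in(0,1)$ and put $s_0=(1-p')/(1-p)$. Then, for $x>0$,*

$$P\{\rho_w(p)<r-x/\log s_0\}\le e^{-x}\qquad\text{if }p>p',\tag{A}$$

$$P\{\rho_w(p)>r+1+x/|\log s_0|\}\le e^{-x}\qquad\text{if }p<p'.\tag{B}$$

**Proof.** Reveal the data in order of time, starting at $\theta$ with $r$ subjects at risk. At a time $t=z_i>\theta$, subject $i$ produces an L with probability $F(t)$ and otherwise joins the risk set. Call either outcome an *entry*. A subject at risk produces an E with hazard $d\Lambda=dF/(1-F)$, or produces an R on reaching $y_i$. At a common time, process the entries one by one, and then the R's. Let $r_t$ be the size of the risk set.

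Let $\rho_0$ be the threshold appearing in (A) or (B). We may assume that $\rho_0>0$. Run (2.2) from $(p,\rho_0)$, obtaining an adapted process $(u_t,\rho_t)$. Define

$$s_t=\frac{1-F(t)}{1-u_t},\qquad k_t=\begin{cases}\rho_t-r_t&\text{in (A)},\\ \rho_t-r_t-1&\text{in (B)},\end{cases}\qquad M_t=s_t^{k_t}.$$

Then $M$ starts at $e^{-x}$. The pair $(s,k)$ starts in the region $\{s>1,k<0\}$ in (A), and in $\{s<1,k>0\}$ in (B). Stop when it leaves this region. If the recursion fails to survive first, stop and set $M=0$. If $s$ reaches $0$ in (B), then $M$ stays at $0$, since all later letters are L.

We check that the stopped process is a non-negative local supermartingale. An R changes neither $s$ nor $k$, and so cannot increase $M$.

An entry changes only $k$. It multiplies $M$ by $s^{(1-u)/u}$ with probability $F=F(t)$, and by $1/s$ otherwise. By $\log s\le s-1$ and $ae^{1-a}\le1$, the mean of this factor is

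$$Fs^{(1-u)/u}+\frac{1-F}{s}\le Fe^{1-F/u}+(1-u)\le1.\tag{6.1}$$

Between events, $dM=-kM\,d\Lambda$. An E occurs with intensity $r_t\,d\Lambda$, changes only $s$, and multiplies $M$ by $[\rho/(\rho-1)]^k$, or by $0$ if the recursion fails. In (A) we have $k<0$ and $\rho=r_t+k$. In (B) we have $k>0$ and $\rho-1=r_t+k$. In both cases $r_t+k>0$, and for $r_t\ge1$ the factor is at most

$$\exp\{k/(r_t+k)\}\le1+k/r_t.\tag{6.2}$$

The compensated drift is therefore at most $(-k+k)M\,d\Lambda=0$. The value $r_t=0$ can occur before stopping only in (B), where the drift $-kM\,d\Lambda$ is non-positive. This proves the supermartingale property.

Only one of $s$ and $k$ changes at a time, so $M\ge1$ when the pair leaves its region. By the maximal inequality of Ville (1939), this has probability at most $e^{-x}$.

In (A), the event $\rho_w(p)<\rho_0$ implies survival. The risk set is eventually empty, and then $k=\rho>0$, so the pair must have left its region. In (B), the event $\rho_w(p)>\rho_0$ implies failure. Since E and R preserve $k$, failure is impossible while $k>0$. Again the pair must have left its region. □

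**Proof of Theorem 1.** We drop the subscript $\theta$ and let $\Delta=p-p'>0$.

*Step 1. Combining the two sides.* Suppose that the data can be generated as follows. Independently, each subject receives a side, left or right, and a window on that side of $\theta$. Given these, the subjects are independent, the right subjects are as in Lemma 2, and the left subjects are as in its mirror image. Let $r$ and $l$ count the right and left subjects whose windows have an endpoint at $\theta$. Suppose finally that

$$\frac{El}{p'}-\frac{Er}{1-p'}=S(p').\tag{6.3}$$

We show that (3.1) follows.

By Lemma 2, the variables

$$T_1=[r-\rho_{w^+}(p)]^+\log\frac{1-p'}{1-p},\qquad T_2=[\rho_{w^-}(1-p)-l-1]^+\log\frac p{p'}$$

are conditionally independent, and each is stochastically no larger than a standard exponential variable. Since $\beta\le\Delta\le p\log(p/p')$, formula (2.3) gives

$$\beta[\hat S(p)-S(p')-1/p]\le T_1+T_2+\log W,\tag{6.4}$$

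where $W=\exp\{\beta[l/p-r/(1-p)-S(p')]\}$.

Each subject contributes to at most one of $l$ and $r$. Moreover, $e^{\Delta/p}\le p/p'$ and $e^{-\Delta/(1-p)}\le(1-p)/(1-p')$. Independence and $1+a\le e^a$ give

$$E\exp\Big\{\Delta\Big(\frac lp-\frac r{1-p}\Big)\Big\}\le\exp\Big\{\Delta\Big(\frac{El}{p'}-\frac{Er}{1-p'}\Big)\Big\}=e^{\Delta S(p')}.$$

As $\beta\le\Delta$, Jensen's inequality shows that $EW\le1$.

Let $g(a)=a(1-\log a)$ for $0<a\le1$, and $g(a)=1$ for $a>1$. The conditional probability that the right side of (6.4) exceeds $x$ is at most $g(We^{-x})$. Since $g$ is concave and non-decreasing,

$$Eg(We^{-x})\le g(e^{-x})=(1+x)e^{-x}.$$

*Step 2. Assumption* (AS1). Condition on the windows. A subject with $Z_i>\theta$ is assigned to the right, and one with $Y_i<\theta$ to the left. A subject with $Z_i\le\theta\le Y_i$ is assigned to the side on which $X_i$ falls, and its window is cut at $\theta$. This is the scheme of Step 1 with $F=F_0$, and both sides of (6.3) are zero.

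*Step 3. Assumption* (AS2), *with windows on a finite grid.* Suppose that $Z$ and $Y$ take values in a finite grid containing $0$, $\theta$ and $\infty$. Let $e_C$ be the probability of an E in the grid cell $C$. Let $a_t$ and $b_t$ be the probabilities of an L and an R at the grid point $t$.

The infimum (2.4) at $p'$ is attained by a continuous d.f. $F$. Within each cell with $e_C>0$, it is proportional to $F_0$. Its cell masses maximize

$$\sum_Ce_C\log F(C)+\sum_ta_t\log F(t)+\sum_tb_t\log[1-F(t)]$$

subject to $F(\theta)=p'$. Put $A_t=a_t/F(t)$ and $B_t=b_t/[1-F(t)]$, with $0/0=0$. The Kuhn–Tucker conditions provide constants $c_-$ and $c_+$, for the cells to the left and right of $\theta$, such that

$$H(C):=c_\pm-\sum_{t\ge\sup C}A_t-\sum_{t\le\inf C}B_t\ge0,\qquad H(C)F(C)=e_C.\tag{6.5}$$

Also, $n(c_--c_+)$ is a supergradient of $-D$ at $p'$.

Let $C^-$ and $C^+$ be the cells adjacent to $\theta$, and set

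$$h^-=H(C^-)+A_\theta,\qquad h^+=H(C^+)+B_\theta.$$

By (6.5), $h^--h^+=c_--c_+$.

We construct a finite measure $\nu^+$ on right windows. Open windows of total mass $h^+$ at $\theta$, and of mass $A_t$ at each finite $t>\theta$. Close windows of mass $B_t$ at each finite $t\ge\theta$, after the openings at $t$, and close the rest at $\infty$. This is possible because the mass left open over a cell $C$ is $H(C)\ge0$.

Take the product of $\nu^+$ and $F$, remove the part where the window starts at $\theta$ and $X\le\theta$, and apply (1.2). An L at $t>\theta$ receives mass $A_tF(t)=a_t$. An R at $t\ge\theta$ receives mass $b_t$. The E's in a cell $C$ receive mass $e_C$, distributed in proportion to $F_0$. We have thus reproduced the part of $P_{F_0}$ that generates the right word. The mirror construction, starting from $h^-$, reproduces the remaining part.

The sum of the two constructed measures is therefore a probability measure, and $n$ independent draws from it generate data with the correct law. They follow the scheme of Step 1, with

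$$Er=nh^+(1-p'),\qquad El=nh^-p'.$$

This proves (3.1) for the supergradient $n(c_--c_+)$.

*Step 4. Assumption* (AS2) *in general.* Take increasing finite grids, as in Step 3, with dense union. Round $Z$ down and $Y$ up to the $j$th grid, and denote the resulting quantities by $\hat S^{(j)}$ and $D^{(j)}$. Almost surely, no lifetime equals a window endpoint. By our convention on ties, both words then agree with the original ones for all large $j$. Hence $\hat S^{(j)}=\hat S$ eventually.

Wider windows are more informative, so $D^{(j)}\ge D$. For the reverse bound, let $F$ be continuous with $F(\theta)=a\in(0,1)$. Put $F_\epsilon=(1-\epsilon)F+\epsilon F_0^a$, so that $F_\epsilon\ge cF_0$ as measures for some $c>0$. Let $f_\epsilon$ be the density, with respect to $F_0$, of the absolutely continuous part of $F_\epsilon$. The divergence for the window $(z,y]$ is

$$F_0(z)\log\frac{F_0(z)}{F_\epsilon(z)}-\int_{(z,y]}\log f_\epsilon\,dF_0+[1-F_0(y)]\log\frac{1-F_0(y)}{1-F_\epsilon(y)}.$$

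It is continuous in $(z,y)$ and bounded by $\log(1/c)$. Dominated convergence, followed by convexity as $\epsilon\downarrow0$, gives $\limsup_jD^{(j)}(a)\le D(a)$.

Thus $D^{(j)}\to D$ pointwise. The supergradients from Step 3 converge at every point where $D$ is differentiable, and Fatou's lemma gives (3.1) at such points. For any other $p'$, let such points decrease to $p'$. The supergradients converge to the smallest supergradient at $p'$, so (3.1) holds for every choice of $S(p')$.

*Step 5. Proof of* (3.2). If $\Delta\le1-p$, then $\beta\ge\Delta\log2$. Since $\Delta/p\le1$, (3.1) gives

$$P\{\Delta[\hat S(p)-S(p')]>1+y/\log2\}\le(1+y)e^{-y}\le3\exp\{-(1+y/\log2)/2\}.$$

Hence $P\{\Delta[\hat S(p)-S(p')]\ge x\}\le3e^{-x/2}$ for all $x>0$, the bound being trivial for $x\le1$. For general $p>p'$, apply this with $(p+p')/2$ in place of $p$, and use the monotonicity of $\hat S$. Reflection covers $p<p'$. □

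**Proof of Theorem 2.** Let $x\ge0$, $y>0$ and $d=\omega^+(x+y)$. If $p_0+2d<1$, then $D(p_0+d)=x+y$, and convexity gives $d\,S(p_0+d)\le-(x+y)$. By (3.2),

$$P\{d\,\hat S(p_0+2d)\ge-x\}\le3e^{-y/4}.\tag{6.6}$$

(i) If $\hat F_n(\theta)>p_0+2d$, then $\hat S(p_0+2d)\ge0$. So (6.6) with $x=0$ proves the tail bound. It follows that $P\{|\hat F_n(\theta)-p_0|>2y\omega\}\le6e^{-y/4}$ for $y\ge1$. Integration bounds the mean by $2(4\log6+4)\omega<23\omega$.

(ii) Write $J_x=[p_-,p_+]$. If $p_+>p_0+3d$, concavity gives $d\,\hat S(p_0+2d)\ge-x$. By (6.6) and reflection,

$$P\{|J_x|>6(x+y)\omega\}\le6e^{-y/4},\qquad y\ge1.$$

Integration gives $E|J_x|\le6(x+12)\omega$.

For coverage, suppose that $a:=p_--p_0>t|J_x|$, and now put $y=tx$ and $d=\omega^+(y)$. Then $p_+<p_0+2a$. Concavity gives $\hat S(p_-)>y/a$, and also $\hat S(p_+)<-y/a$ if $p_+<1$. There are three cases.

If $a\ge2d$, then $\hat S(p_0+2d)\ge0$. By (6.6), this has probability at most $3e^{-y/4}$.

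If $b\le a<2b$ for some $b\in\{d/8,d/4,d/2,d\}$, then $b\hat S(p_0+b)\ge y/2$. By (3.2) with $p'=p_0$, each of these four events has probability at most $3e^{-y/8}$.

If $a<d/8$, then $p_+<p_0+d/4<1$, and so $\hat S(p_0+d/4)<-8y/d$. Since $0\le D\le y$ on $[p_0,p_0+d)$, we have $S(p_0+d/2)\ge-2y/d$. For $p=p_0+d/4$ and $p'=p_0+d/2$, the product in (3.2) then exceeds $3y/2$. This has probability at most $3e^{-3y/8}$.

The total is at most $18e^{-y/8}$, and reflection doubles it.

(iii) Convexity gives $\max_\pm\omega^\pm(1/2)\ge\omega/2$. Hence, for any $d<\omega/2$, there is a continuous $F$ with $|F(\theta)-p_0|\ge d$ and $n\,\mathrm{KL}(P_{F_0}\|P_F)\le1/2$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/2$. The two risks of $T$ therefore sum to at least $d/2$. Under $F_0$, the interval contains both $p_0$ and $F(\theta)$ with probability at least $1-1/8-1/8-1/2=1/4$. Let $d\uparrow\omega/2$. □

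**Proof of Theorem 3.** (i) At a point with $F_0(\theta)=q$, apply (3.1) and its mirror image under (AS1). Each inequality in (3.4) fails with probability at most $\alpha\pi_k/2$.

(ii) Put $p=q_k^+$ and $p'=q+\Delta/2$. If $\Theta_n$ meets $[\theta,\infty)$, then by Lemma 1 the first inequality in (3.4) holds at $\theta$. Since $b_k\ge2^{-k}\log2$, it implies

$$\hat S_\theta(p)\le(8+12x_k)/\Delta.$$

Convexity gives $S_\theta(p')\ge2D_\theta^*/\Delta$, and $p'-p\ge\Delta/4$. If $D_\theta^*>4+6x_k$, the product in (3.2) is therefore at least $(D_\theta^*-4-6x_k)/2$, which proves (3.5). Otherwise (3.5) is trivial.

If $D_\theta^*\ge4$, then (2.5) gives $\Delta\ge c_qn^{-1/2}$ for some $c_q>0$. Thus $k=O(\log n)$, and $x_k\le2\log[4/(\alpha\pi_k)]=O(\log\log n)$.

(iii) Apply Pinsker's inequality to d.f.s approaching the infimum in (2.4) at $p=q$.

(iv) The argument is a mixture over scales; the phenomenon goes back to Farrell (1964). For large $n$, let

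$$m=\lfloor\sqrt{\log n}\rfloor,\qquad\epsilon_j=(\log n)^{-j},\qquad M=\tfrac14q(1-q)\log\log n.$$

Let $Z=Y$ be supported on points $\theta=t_1>\cdots>t_{m+1}>0$, with $P\{Y\ge t_j\}=M/(n\epsilon_j^2)$ for $j\le m$. Let $Q$ be the law of the sample under a continuous d.f. equal to $q$ at all these points. Let $Q_j$ correspond to a continuous d.f. equal to $q+\epsilon_j$ at $t_1,\ldots,t_j$ and to $q$ at the others.

Under $Q_j$, monotonicity and Pinsker's inequality give

$$D_\theta^*\ge2nP\{Y\ge t_j\}(\epsilon_j/2)^2=M/2.$$

The likelihood ratios $L_j=dQ_j/dQ$ satisfy, for $j\le k$,

$$E_QL_jL_k=\Big(1+\frac{M\epsilon_k}{nq(1-q)\epsilon_j}\Big)^n\le(\log n)^{\epsilon_k/(4\epsilon_j)}.$$

Their average has mean one and second moment at most $m^{-1}(\log n)^{1/4}+(\log n)^{1/(4\log n)}$, which tends to one. Hence $m^{-1}\sum_jQ_j$ and $Q$ merge in total variation. An honest set contains $\theta$ with $Q$-probability at least $1-\alpha$, so it does so with $Q_j$-probability at least $1-\alpha-o(1)$ for some $j$. □

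**Proof of Corollary 1.** We first show that, for $0<d<1-p_0$, $t>\theta$ and any Borel set $B$ with $F_0(B)\le d/4$,

$$D_\theta(p_0+d)\ge\frac{nd^2}{32}\min\Big\{\mu[\theta,t],\ \Big(\int_{(\theta,t]\setminus B}\frac{dF_0}{K}\Big)^{-1}\Big\}.\tag{6.7}$$

Let $F(\theta)=p_0+d$. If $F-F_0\ge d/2$ on $[\theta,t]$, then Pinsker's inequality bounds the divergence below by $d^2\mu[\theta,t]/2$. Otherwise, the density $f$ of the absolutely continuous part of $F$ with respect to $F_0$ satisfies $\int_{(\theta,t]\setminus B}(1-f)^+dF_0\ge d/4$. The divergence is at least

$$\int K(f-1-\log f)\,dF_0\ge\frac12\int K[(1-f)^+]^2\,dF_0,$$

and the Cauchy–Schwarz inequality gives (6.7).

Now choose $\theta$ with $q-F_0(\theta)=2d=Mr_n$, where $1\le M=O(\sqrt{\log\log n})$. In case (a), use (3.6). In the other cases, use (6.7) with the following choices.

- In (b), take $B=(\theta,t]$ with $F_0(B)=d/4$.
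- In (c), take $B=\varnothing$, and let $t-\theta$ be a small multiple of $\sqrt{\varepsilon_n}$.
- In (d), fix $t>\theta_0$ in $U$, and let $B$ be the interval centered at $\theta_0$ with $F_0(B)=d/4$. The integral is $O(1)$, $O(\log(1/d))$ or $O(d^{1-\gamma})$ according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

In every case $D_\theta^*\ge c'M^2$ for large $n$, with a constant $c'>0$. The same holds on the other side of $\theta_0$.

If $\hat F_n^{-1}(q)\le\theta$, then $\hat S_\theta(q)\ge0$. By (3.2) with $p=q$ and $p'=p_0+d$, this has probability at most $3e^{-D_\theta^*/4}$. Together with its mirror image, this proves the claim for the estimator. The claim for $\Theta_n$ follows from (3.5), since (3.3) gives $x_k=O(1+\log M)$ in cases (a) and (b), and $x_k=O(\log\log n)$ in the others. □

**Proof of Corollary 2.** Honesty follows from Theorem 3(i). For a continuous $F$, put $\bar F=(F+F_0)/2$. Consider a subject examined at $y_1<\cdots<y_m$, where $m\le N$. Let $v_j=\bar F(y_j)-F_0(y_j)$, and let $d_j\ge2v_j^2$ be the divergence for the single examination $y_j$.

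The full divergence is the sum over the $m+1$ cells of the non-negative terms $a\log(a/b)-a+b$, where $a$ and $b$ are the masses under $F_0$ and $\bar F$. The two outer cells contribute at most $\sum_jd_j$. An inner cell has $b\ge\kappa/2$, and contributes at most

$$(a-b)^2/b\le(4/\kappa)(v_j^2+v_{j+1}^2).$$

The full divergence is thus at most $(5/\kappa)\sum_jd_j$, while the reduced one is $m^{-1}\sum_jd_j$. Exact observations contribute equally to both.

By convexity, the full-data divergence at $\bar F$ is at most $5N/(2\kappa)$ times the reduced divergence at $F$. A second use of convexity shows that the full-data profile satisfies

$$\tilde D_\theta\big(p_0+\kappa(p-p_0)/(5N)\big)\le D_\theta(p),$$

which is the claim. □

## Appendix

**Proof of Lemma 1.** For a right word $w$, let $\lambda_w(p)$ be the supremum of its terms in $\ell(F)$, given $F(\theta)=p$. Within a tied group L…LR…R, nothing is gained by allowing the value of $F$ to increase from letter to letter. We may therefore treat tied letters as consecutive. It follows that $\lambda_\varnothing=0$ and

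$$\begin{aligned}\lambda_{\mathrm Rw}(p)&=\log(1-p)+\lambda_w(p),\\ \lambda_{\mathrm Lw}(p)&=\sup_{p\le u<1}[\log u+\lambda_w(u)],\\ \lambda_{\mathrm Ew}(p)&=\sup_{p<u<1}[\log(u-p)+\lambda_w(u)].\end{aligned}$$

All these functions are finite, concave and non-increasing on $(0,1)$.

In the coordinates $(u,h)$, where $h=\rho/(1-u)$, the moves (2.2) become

$$\mathrm E:\ (u+1/h,\,h),\qquad\mathrm R:\ (u,\,h-1/(1-u)),\qquad\mathrm L:\ (u,\,h+1/u).$$

Survival means that $u<1$ and $h>0$ throughout. We prove by induction that $\psi_w=-\lambda_w'$ exists, and that the recursion survives from $(p,h)$ exactly when $h>\psi_w(p)$. This is clear for the empty word. For an initial R or L, it follows from

$$\psi_{\mathrm Rw}(p)=\psi_w(p)+\frac1{1-p},\qquad\psi_{\mathrm Lw}(p)=\Big(\psi_w(p)-\frac1p\Big)^+.\tag{A.1}$$

For an initial E, the function $1/(u-p)-\psi_w(u)$ is continuous and strictly decreasing in $u$. It is positive exactly on an interval $(p,u^*)$ with $u^*\le1$. The smooth function $a\mapsto\log(u^*-a)+\lambda_w(u^*-)$ lies below the concave function $\lambda_{\mathrm Ew}$ and touches it at $p$. Hence $\psi_{\mathrm Ew}(p)$ exists and equals $1/(u^*-p)$. By the induction hypothesis, survival is equivalent to $h>0$ and $p+1/h<u^*$, that is, to $h>\psi_{\mathrm Ew}(p)$. This completes the induction. It also shows that

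$$\psi_{\mathrm Ew}\ge\psi_w.\tag{A.2}$$

Put $\rho_w(p)=(1-p)\psi_w(p)$. Since $\ell_\theta(p)=\lambda_{w^+}(p)+\lambda_{w^-}(1-p)$, we obtain

$$\hat S_\theta(p)=\psi_{w^-}(1-p)-\psi_{w^+}(p).$$

This is (2.3), and it is non-increasing in $p$.

As $\theta$ increases, letters pass from the front of $w^+$ to the front of $w^-$. By (A.1), passing an L raises the first term by $1/p$ and the second by at most $1/p$. Passing an R lowers the second term by $1/(1-p)$ and the first by at most that amount. By (A.2), passing an E cannot lower the first term or raise the second. Thus $\hat S_\theta(p)$ is non-decreasing in $\theta$. □
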